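# One rising price suppresses gig wages near-optimally under independent valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform must have $M$ distinct tasks completed. It posts a common price to arriving workers, whose private costs are independent across tasks. Stoica, Mendler-Dünner and Hardt showed that if the cost distributions have at least linear mass near zero, a platform with a quantile oracle can finish in time $O(M)$ and pay $O(\log M)$.

We replace this bound by a near-optimality theorem that needs no assumption on the individual distributions. Our rule raises the price by a fixed step after each rejection and resets it after each hire. Suppose that any adaptive strategy posting a common price has expected payment at most $C>0$ and expected wait at most $T$. With a step depending only on $C,T,M$ and $\varepsilon$, the rule pays at most $(1+\varepsilon)C$ and waits at most $(1+1/\varepsilon)(T+M)$ in expectation.

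Under the original tail assumption, the step $1/M$ gives expected payment $O(1)$ and expected wait $O(M)$, with no oracle. We also determine the optimal order of payment for power-law tails, and the optimal constant for identical linear tails. Finally, for linear tails, a targeted organizing campaign that misses any fixed fraction of its targets leaves total wages bounded.

## 1 Introduction

A platform that can afford to wait need not pay what a typical worker asks. It can hold out for someone who underestimates the cost of a task. When many tasks are open, such a worker arrives quickly.

Stoica, Mendler-Dünner and Hardt [1] made this effect precise. Their *stochastic wage suppression* (SWS) strategy prices at the $\theta/j$ quantile when $j$ tasks remain, for a constant $\theta$. It has linear wait in every market, and its total payment is logarithmic when the valuation distributions have linear left tails [1, Theorem 3.3 and Lemma 3.6].

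That result describes one strategy. Both platforms and organizers need to know the lowest wages that *any* strategy can achieve, and optimizing the platform's cost is left open in [1]. With heterogeneous tasks, this is a control problem on $2^M$ states in which the workers decide which task goes next. We show that a one-parameter rule solves it nearly optimally, given a constant factor more time.

### 1.1 Our contributions

Valuations are independent across tasks, as in [1], unless we say otherwise. All strategies post one price for all open tasks.

- **Near-optimal payment for arbitrary distributions.** The *reset clock* offers $\lambda,2\lambda,3\lambda,\dots$ until a worker accepts, and then starts again. If some strategy has expected payment $C$ and expected wait $T$, the clock satisfies
$$\mathbb E[\mathrm{WAIT}]\le M+T+C/\lambda,\qquad \mathbb E[\mathrm{COST}]\le C+\lambda(M+T)$$
for every $\lambda>0$. This is our main result (Theorem 3.5). The distributions may differ across tasks and may have atoms or gaps.
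- **Sharp payment regimes.** The logarithm in [1] can be removed (Corollary 3.9). A second rule, with no distributional information, attains the optimal order for every power-law tail and meets a hard deadline of $(1+\eta)M$ arrivals (Corollary 3.11). For identical linear tails we compute the limiting optimum exactly (Theorem 3.12).
- **Collective action against an optimizing platform.** In every market, the platform can offset a random collective of fixed relative size, up to a factor $1+\varepsilon$ in payment, by waiting a constant factor longer (Theorem 4.1). For linear tails we determine the order of wages after a targeted campaign of any size and accuracy (Theorem 5.1).

| Market | Payment of SWS | Optimal expected payment at wait $(1+\eta)M$ |
|---|---|---|
| $D_i(x)\asymp x^a$, $a>1$ | $\Theta(M^{1-1/a})$ | $\Theta(M^{1-1/a})$ |
| $D_i(x)\asymp x$ | $\Theta(\log M)$ | $\Theta(1)$ |
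| $D_i(x)\asymp x^a$, $0<a<1$ | $\Theta(1)$ | $\Theta(M^{1-1/a})$, which tends to $0$ |

*Table 1. Here $D_i$ is the valuation CDF of task $i$, the tail constants are uniform in $i$ and $M$, and $\eta>0$ is fixed.*

### 1.2 Related work

The model and the distinction between horizontal and vertical organizing come from [1]. Gao and Parameswaran [2] study the trade-off between payment and latency for identical crowdsourcing tasks with a known acceptance function. Their optimization separates over tasks, and Theorem 3.12 uses the same kind of separation. It is unavailable for heterogeneous tasks. Searching for prices from accept/reject feedback is also standard in budgeted procurement [3], where the goal is to maximize value and tasks may be left undone.

Raising pay after a rejection is an existing platform practice. Sigg, Hardt and Mendler-Dünner [4] study how workers can respond to it collectively. Ma, Ma and Romero [5] optimize wages and the order of workers for a single job. Balancing payment against elapsed time is the ski-rental principle [6], which has been applied to selecting one item under inspection costs [7, 8]. For one task, our bound is this familiar argument. Our contribution is to show that its coefficients survive for any number of heterogeneous tasks, even though the clock and its competitor pass through different sets of open tasks.

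Constant total cost has precedents when costs are observed. It holds for the offline random assignment problem [9], and Frieze and Pegden [10] prove it for buying a perfect matching online with uniform costs. Minimization prophet inequalities [11] and their competition complexity [12] compare online selection with the hindsight optimum. Our platform observes no valuations, and our benchmark is the best adaptive posted-price strategy.

## 2 Market model

There is one task in each of $M$ categories. Workers arrive independently. Each has valuations $v_i\in[0,1]$, drawn independently across categories from CDFs $D_i$. Write $Q_i(u)=\inf\{x:D_i(x)\ge u\}$ and $Q_{\max}=\max_iQ_i$.

Before each arrival, the platform posts a price $p\in[0,1]$ for the set $A$ of active categories. The worker rejects if $v_i>p$ for all $i\in A$. Otherwise the worker completes one active task with $v_i\le p$, receives $p$, and that category leaves $A$. The rule for choosing among acceptable tasks is arbitrary, and may depend on the valuations, the price and the past. An *iteration* consists of the arrivals up to and including the next hire.

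**Strategies.** A strategy may know the distributions, use the entire past, and randomize. The protocol of [1] keeps the price fixed within an iteration. We allow it to change, which strengthens the benchmark. Proposition 3.6 recovers our main expectation bounds under the original restriction.

**Wait time and payment.** $\mathrm{WAIT}$ is the total number of arrivals, including the $M$ hires. $\mathrm{COST}$ is the total payment. For $T\ge M$, define
$$\mathrm{OPT}(T)=\inf\{\mathbb E[\mathrm{COST}]:\mathbb E[\mathrm{WAIT}]\le T\},$$
where the infimum ranges over all strategies.

### 2.1 Workers' task valuations

The main theorem needs no tail condition. For explicit rates we use bounds $D_i(x)\ge cx^a$ and $D_i(x)\le c'x^a$ on $[0,1]$, with positive constants independent of $i$ and $M$. Necessarily $c\le1\le c'$.

A lower bound valid only on $[0,x_0]$ extends to $[0,1]$ after replacing $c$ by $cx_0^a$. Thus $D_i(x)\ge cx$ is the left-tail regularity condition of [1].

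## 3 The reset clock strategy

**Definition 3.1 (Reset clock).** The reset clock with step $\lambda>0$ offers $\min\{1,\lambda k\}$ to the $k$-th worker of each iteration.

An iteration with $k$ arrivals costs at most $\lambda k$. Therefore, on every run,
$$\mathrm{COST}\le\lambda\cdot\mathrm{WAIT}.\tag{1}$$
So it suffices to bound the wait.

### 3.1 Wait time guarantee

We use a potential $V$ on sets of categories, defined by a Bellman equation in which each arrival costs $\lambda$. Write $A-i=A\setminus\{i\}$ and $\Delta_i(A)=V(A)-V(A-i)$. Set $V(\emptyset)=0$, and define $V(A)$ recursively for nonempty $A$ by
$$\max_{p\in[0,1]}\ \sum_{i\in A}D_i(p)\bigl(\Delta_i(A)-p\bigr)^+=\lambda.\tag{2}$$

This is well defined. The sum is upper semicontinuous in $p$, so the maximum is attained. As a function of $V(A)$, the maximum is continuous, vanishes for very negative values, and tends to infinity (take $p=1$). We take the smallest solution.

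**Lemma 3.2 (The potential is a lower bound).** *If a strategy has $\mathbb E[\mathrm{COST}]\le C$ and $\mathbb E[\mathrm{WAIT}]\le T<\infty$, then $V([M])\le C+\lambda T$.*

*Proof.* Condition on the past before an arrival, including the active set $A$ and the price $p$. Task $i$ is completed with some probability $\sigma_i\le D_i(p)$. By (2), the expected decrease in potential minus the expected payment is
$$\sum_{i\in A}\sigma_i(\Delta_i(A)-p)\le\lambda.$$
Now sum over arrivals. This is legitimate because the increments are bounded and the expected wait is finite. ∎

We next show that the clock decreases $V$ quickly, although its prices differ from those that attain (2). The idea is to consider the lowest price $m$ that the optimal control in (2) will ever post. Every task is worth at least $\mathbb E[m]$ to that control. In addition, an offer at a price $x\ge m$ can stand in for one of its future offers, which saves $\lambda$.

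**Lemma 3.3 (Lowest future price).** *For each nonempty $A$ there is a random variable $m_A\in[0,1]$, with mean $\mu_A$, such that $Y_i(A):=\Delta_i(A)-\mu_A$ satisfies*

1. *$Y_i(A)\ge0$ for all $i\in A$;*
2. *$\sum_{i\in A}D_i(x)Y_i(A)\ge\lambda\,\mathbb P(m_A\le x)$ for all $x\in[0,1]$.*

*Proof.* We use induction on $|A|$. Put $m_\emptyset=+\infty$, so that both claims hold trivially for the empty set.

Let $p$ attain (2) at $A$, and put $d_j=D_j(p)\mathbf 1\{\Delta_j(A)>p\}$. Then
$$\sum_{j\in A}d_j(\Delta_j(A)-p)=\lambda.\tag{3}$$
In particular $\sum_jd_j>0$. Let $w_j=d_j/\sum_ld_l$. Draw $J$ with probabilities $w_j$, then draw $m_{A-J}$, and set
$$m_A=\min\{p,m_{A-J}\}.$$

Fix $i\in A$. Equation (2) at $A-i$ gives
$$\sum_{j\ne i}d_j(\Delta_j(A-i)-p)\le\lambda,$$
and this also holds when $A-i$ is empty. Subtract it from (3) and use the identity
$$\Delta_j(A)-\Delta_j(A-i)=\Delta_i(A)-\Delta_i(A-j).$$
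After dividing by $\sum_ld_l$, we obtain
$$\Delta_i(A)\ge w_ip+\sum_{j\ne i}w_j\Delta_i(A-j).$$
The definition of $m_A$ gives $\mu_A\le w_ip+\sum_{j\ne i}w_j\mu_{A-j}$. Hence
$$Y_i(A)\ge\sum_{j\ne i}w_jY_i(A-j)\ge0,\tag{4}$$
which proves the first claim.

For the second claim, suppose first that $x\ge p$. Then $D_i(x)\ge d_i$. Since $Y_i(A)\ge0$ and $\mu_A\le p$,
$$\sum_iD_i(x)Y_i(A)\ge\sum_id_iY_i(A)\ge\sum_id_i(\Delta_i(A)-p)=\lambda.$$
If instead $x<p$, then (4) and the induction hypothesis give
$$\sum_iD_i(x)Y_i(A)\ge\sum_jw_j\sum_{i\in A-j}D_i(x)Y_i(A-j)\ge\lambda\sum_jw_j\,\mathbb P(m_{A-j}\le x).$$
Because $x<p$, the last sum equals $\mathbb P(m_A\le x)$. ∎

In particular $\Delta_i(A)\ge0$, so $V$ is monotone under inclusion. The next lemma is used with $\kappa=1$ until Section 4.

**Lemma 3.4 (Progress in an iteration).** *Let $\kappa\in(0,1]$. For $k\ge1$, let $\rho_k\in[0,\kappa]$ and $\min\{1,\kappa\lambda k\}\le\pi_k\le1$. Suppose a random task $I\in A$ satisfies*
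$$\mathbb P(I=i)\ge\sum_{k\ge1}\rho_kD_i(\pi_k)\qquad\text{for all }i\in A.\tag{5}$$
*Then $\mathbb E[\Delta_I(A)]\ge\lambda\sum_k\rho_k$.*

*Proof.* Using both parts of Lemma 3.3,
$$\mathbb E[\Delta_I(A)]=\mu_A+\mathbb E[Y_I(A)]\ge\mu_A+\sum_k\rho_k\sum_iD_i(\pi_k)Y_i(A)\ge\mu_A+\lambda\sum_k\rho_k\,\mathbb P(m_A\le\pi_k).$$
Since $m_A\le1$, the event $m_A>\pi_k$ implies $m_A>\kappa\lambda k$. Therefore
$$\lambda\sum_k\rho_k\,\mathbb P(m_A>\pi_k)\le\kappa\lambda\sum_{k\ge1}\mathbb P(m_A>\kappa\lambda k)\le\mu_A.$$
Substituting this lower bound on $\mu_A$ in the first display proves the claim. ∎

**Theorem 3.5 (Near-optimality of the reset clock).** *Let valuations be independent across categories, with arbitrary CDFs $D_1,\dots,D_M$ on $[0,1]$. Suppose some strategy has $\mathbb E[\mathrm{COST}]\le C$ and $\mathbb E[\mathrm{WAIT}]\le T<\infty$. For $\lambda>0$, put $W=M+T+C/\lambda$. The reset clock with step $\lambda$ satisfies*
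$$\mathbb E[\mathrm{WAIT}]\le W,\qquad\mathbb E[\mathrm{COST}]\le\lambda W.\tag{6}$$
*For every integer $n\ge1$, with probability at least $1-e^{-n}$, its wait is at most $enW$ and its payment is at most $en\lambda W$.*

*In particular, if $C,\varepsilon>0$ and $\lambda=\varepsilon C/(M+T)$, then*
$$\mathbb E[\mathrm{COST}]\le(1+\varepsilon)C,\qquad\mathbb E[\mathrm{WAIT}]\le(1+1/\varepsilon)(M+T).$$

*Proof.* Condition on the past at the start of an iteration with active set $A$. Let $\tau$ be the length of the iteration, $I$ the completed task, and $\pi_k$ the $k$-th price.

A worker for whom only task $i$ is acceptable must complete $i$, whatever the selection rule. By independence,
$$\mathbb P(\tau=k,\ I=i)\ge\mathbb P(\tau\ge k)\,D_i(\pi_k)\prod_{j\in A-i}(1-D_j(\pi_k))\ge\mathbb P(\tau>k)\,D_i(\pi_k).\tag{7}$$
So (5) holds with $\rho_k=\mathbb P(\tau>k)$, and Lemma 3.4 gives $\mathbb E[\Delta_I(A)]\ge\lambda\,\mathbb E[\tau-1]$.

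The decreases in potential over the $M$ iterations sum to $V([M])$. Thus
$$\mathbb E[\mathrm{WAIT}]\le M+V([M])/\lambda.\tag{8}$$
Lemma 3.2 and (1) now give (6).

For the tail bound, apply the same argument starting at any time, possibly in the middle of an iteration. The $k$-th remaining offer of that iteration is at least $\min\{1,\lambda k\}$, as Lemma 3.4 requires. Also $V(A)\le V([M])$. So the conditional expected remaining wait is always at most $W$.

By Markov's inequality, each block of $\lfloor eW\rfloor$ arrivals finishes the process with conditional probability at least $1-1/e$. Considering $n$ consecutive blocks bounds the wait, and (1) bounds the payment. ∎

A platform that can sample from the distributions does not need to change prices within an iteration.

**Proposition 3.6 (One price per iteration).** *At the start of each iteration, run one iteration of the clock on simulated workers, and hold its final price until a real worker accepts. This strategy also satisfies (6).*

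*Proof.* Let $\tau$ be the simulated length and $q_k$ the acceptance probability at price $\pi_k$. Then $\mathbb P(\tau=k)=\mathbb P(\tau\ge k)q_k$.

Given $\tau=k$, the real iteration has expected length $1/q_k$. It completes task $i$ with probability at least $D_i(\pi_k)(1-q_k)/q_k$. Averaging over $\tau$, its expected length is at most $\mathbb E[\tau]$ and its expected payment is at most $\lambda\mathbb E[\tau]$.

Moreover, (5) holds with $\rho_k=\mathbb P(\tau>k)$, because indices with $q_k=0$ have $D_i(\pi_k)=0$. So the potential again falls by at least $\lambda\mathbb E[\tau-1]$ in expectation. Sum over iterations and apply Lemma 3.2. ∎

**Remark 3.7 (Scope of the theorem).** Appendix A.1 proves three complementary facts.

1. For the clock, neither the coefficient of $T$ nor that of $C/\lambda$ in $W$ can be reduced.
2. Some tuning is necessary. No strategy that finishes almost surely and has no distributional information pays within a bounded factor of $\mathrm{OPT}(M+1)$ in all markets.
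3. If a worker's valuations are arbitrarily correlated, (6) holds with $W=(1+\ln M)(T+C/\lambda)$.

### 3.2 Total payments

The following two estimates turn the comparison into explicit rates.

**Lemma 3.8 (Upper and lower estimates).**

*(a) Let $\lambda\le1$, and partition $[M]$ into groups. Suppose that group $r$ has $n_r$ members, each satisfying $D_i(x)\ge b_r(x-g_r)$ on $[0,1]$, where $0<b_r\le1$ and $g_r\ge0$. Then*
$$V([M])\le\sum_r\Bigl(n_rg_r+4\sqrt{\lambda n_r/b_r}\Bigr).$$

*(b) In every market, $\mathrm{OPT}(T)\ge\sum_i\int_0^1(1-TD_i(x))^+\,dx$.*

*Proof.* (a) Suppose $A$ contains $j\ge1$ members of a group with parameters $b,g$. Put $t=\sqrt{\lambda/(bj)}$.

If $g+t\le1$, then (2) at price $g+t$ shows that one of these members has
$$\Delta_i(A)\le g+t+\frac{\lambda}{jbt}=g+2t.$$
Otherwise, (2) at price $1$ gives a member with $\Delta_i(A)\le1+\lambda/j\le g+2t$, since $\lambda/j\le t$. Remove such members one at a time, and use $\sum_{j\le n}j^{-1/2}\le2\sqrt n$.

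(b) Task $i$ can be paid at most $x$ only if some arriving worker has $v_i\le x$. By Wald's identity, the expected number of such workers is at most $TD_i(x)$. So its wage exceeds $x$ with probability at least $(1-TD_i(x))^+$. Integrate over $x$ and sum over $i$. ∎

**Constant wage suppression regime.** Lemma 3.8(a), together with (8) and (1), removes the logarithm under the hypothesis of [1].

**Corollary 3.9.** *If $D_i(x)\ge cx$ for all $i$, the clock with step $1/M$ satisfies*
$$\mathbb E[\mathrm{COST}]\le1+4/\sqrt c,\qquad\mathbb E[\mathrm{WAIT}]\le(1+4/\sqrt c)M.$$

The logarithm arises because SWS keeps every iteration short, although only their total length is constrained. With a quantile oracle there is also an elementary repair: post $Q_{\max}(1/\sqrt{jM})$ when $j$ tasks remain. That iteration has at most $\sqrt{M/j}$ expected rejections. The expected wait is therefore at most $3M$, and under the same hypothesis the payment is always at most $2/c$.

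In heterogeneous markets, the gain over SWS can be of order $M$. Let one category have valuation $1$, let the others be uniform, and let workers choose the task with the largest margin. The expensive category is almost surely completed last. SWS uses the largest active quantile, so it posts $1$ throughout and pays $M$. For $\lambda=1/M$, Lemma 3.8(a) gives $V([M])\le9$. The clock thus pays at most $10$ and waits at most $10M$ in expectation.

**Power-law regimes and hard deadlines.** For power-law tails, no tuning to the market is needed. Put $\ell_j=\ln^2(eM/j)$, fix $R\ge\ell_1$, and define
$$\gamma=\frac{\ell_1}{6R},\qquad s_j=\frac{\ell_1}{6j\ell_j}.$$
The *multiplicative clock* posts $\min\{1,y\}$, starting from $y=e^{-\ell_1}$. It multiplies $y$ by $e^\gamma$ after a rejection, and by $e^{-2s_j}$ after a hire made with $j$ tasks active.

**Theorem 3.10 (Hard deadline).** *For arbitrary independent valuations, the multiplicative clock has $\mathrm{WAIT}\le M+15R$ on every run, and*
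$$\mathbb E[\mathrm{COST}]\le4\sum_{j=1}^MQ_{\max}(\ell_j/R)+4Me^{-\ell_1}.$$

*Proof sketch.* Rejections stop once $y$ reaches $1$, so the total size of the cuts limits their number. Above the target quantile, the cuts outweigh the raises, and a maximal inequality controls the overshoot. The full proof is in Appendix A.2.

**Corollary 3.11 (Optimal order).** *Fix $a,\eta>0$ and suppose $D_i(x)\ge cx^a$ for all $i$. For large $M$, the multiplicative clock with $R=\eta M/15$ always finishes within $(1+\eta)M$ arrivals and pays $O(M^{1-1/a})$ in expectation. If also $D_i(x)\le c'x^a$ for all $i$, then*
$$\mathrm{OPT}((1+\eta)M)=\Theta(M^{1-1/a}).$$

*Proof.* We have $Q_{\max}(u)\le(u/c)^{1/a}$, and
$$\sum_j\ell_j^{1/a}\le M\int_0^1\ln^{2/a}(e/s)\,ds=O(M).$$
The term $Me^{-\ell_1}$ decays faster than every power of $M$. This proves the upper bound. For the lower bound, Lemma 3.8(b) gives $\mathrm{OPT}(T)\ge\frac a{a+1}M(c'T)^{-1/a}$. ∎

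**The exact trade-off.** For identical categories with a linear tail, the optimal payment converges.

**Theorem 3.12 (Optimal constant).** *Let every $D_i$ equal a fixed CDF $D$ with $D(x)/x\to b\in(0,\infty)$ as $x\downarrow0$. For each $\eta>0$,*
$$\lim_{M\to\infty}\mathrm{OPT}((1+\eta)M)=\frac1b\int_0^zy\coth(y/2)\,dy,$$
*where $z>0$ is the unique solution of $\eta=(z+1-e^{-z})/(4\sinh^2(z/2))$. The limit is the same if strategies are restricted to deterministic sequences with one price per iteration.*

The proof is in Appendix A.2. For example, with uniform valuations and two arrivals per task, the optimal payment for all $M$ tasks together converges to about $2.81$.

## 4 Horizontal collective action can be waited out

Horizontal organizing recruits a random fraction $\alpha<1$ of the workforce. In [1], it is shown to preserve the order of the SWS payment in the tail regimes studied there. We prove a statement for arbitrary distributions, under either of two forms of recruitment.

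- **By category.** Valuations remain independent, and the new CDFs satisfy $D_i'\ge(1-\alpha)D_i$. This includes the mixtures of [1].
- **By worker.** Each arrival is independently a member with probability $\alpha$. Members have arbitrary valuations in $[0,1]$, and other workers are unchanged.

**Theorem 4.1.** *Suppose some strategy has expected payment at most $C>0$ and expected wait at most $T$ before organizing. Let $\varepsilon>0$. After either form of recruitment, the reset clock with $\lambda=\varepsilon(1-\alpha)C/(M+T)$ satisfies*
$$\mathbb E[\mathrm{COST}]\le(1+\varepsilon)C,\qquad\mathbb E[\mathrm{WAIT}]\le\frac{(1+1/\varepsilon)(M+T)}{1-\alpha}.$$

*Proof.* Put $\kappa=1-\alpha$. Use the potential of the original market with parameter $\lambda/\kappa$, so that $V([M])\le C+\lambda T/\kappa$. The clock's prices meet the condition of Lemma 3.4 for this parameter.

For recruitment by category, (7) in the new market gives (5) with $\rho_k=\kappa\,\mathbb P(\tau>k)$. Summing over iterations yields $\lambda\,\mathbb E[\mathrm{WAIT}-M]\le V([M])$.

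For recruitment by worker, let $\rho_k\le\kappa$ be the probability that the $k$-th arrival of the iteration occurs, is a non-member, and rejects. The argument for (7), restricted to non-members, gives (5). The expected number of rejections by non-members is therefore at most $\kappa V([M])/\lambda$. By Wald's identity, the expected number of non-member arrivals is $\kappa\,\mathbb E[\mathrm{WAIT}]$. At most $M$ of them are hired, so
$$\kappa\,\mathbb E[\mathrm{WAIT}]\le M+\kappa V([M])/\lambda.$$

In both cases $\mathbb E[\mathrm{WAIT}]\le(M+T)/\kappa+C/\lambda$. Substitute $\lambda$ and apply (1). ∎

## 5 Vertical collective action needs almost complete coverage

The vertical intervention of [1] moves the lowest valuations in selected categories to $1$. We allow the campaign to miss some of its targets. It selects $n$ categories, aims at the lowest mass $h\in[0,1]$ in each, and misses a fraction $\beta\in[0,1]$ of that mass. The selected CDFs become
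$$D_i^*(x)=\beta\min\{D_i(x),h\}+(D_i(x)-h)^+\quad(x<1),\qquad D_i^*(1)=1.$$
Other categories are unchanged, and valuations remain independent.

**Theorem 5.1.** *Suppose $cx\le D_i(x)\le c'x$ for all $i$, and fix $\eta>0$. After the campaign,*
$$\mathrm{OPT}((1+\eta)M)=\Theta\Bigl(1+n\min\Bigl\{h,\frac1{\beta M}\Bigr\}\Bigr),$$
*where $1/0=\infty$. The constants depend only on $c,c',\eta$.*

*Proof sketch.* In a selected category, the platform can pay about $h$ to reach workers outside the targeted range. Alternatively, it can pay about $1/(\beta M)$ and wait for a worker the campaign missed. The clock achieves the cheaper option, and Lemma 3.8(b) shows that no strategy does better by more than a constant factor. The full proof is in Appendix A.3.

**Remark 5.2.** The parameters may vary with $M$, which gives three consequences for linear tails.

- A perfect campaign, with $\beta=0$, secures total wages $\Theta(1+nh)$. This agrees with the linear regime of [1, Theorem 5.1].
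- Any fixed miss rate $\beta>0$ leaves total wages at $O(1)$. Linear wages require $n=\Omega(M)$, $h=\Omega(1)$ and $\beta=O(1/M)$.
- Taking $n=M$, $h=1$ and $\beta=1-\alpha$ gives horizontal recruitment by category with floor $1$. Wages are then $\Theta(\min\{M,1/(1-\alpha)\})$. This covers participation rates that depend on $M$, a direction raised in [1].

## 6 Discussion

With independent valuations, near-optimal wage suppression needs only one well-chosen number and a constant factor more time. For power-law tails, the optimal order needs no distributional information at all. In this model, keeping workers' valuation data from the platform therefore protects wages very little. Targeted organizing can protect them, but under linear tails it must reach nearly all of its targets.

Several questions remain. We do not know whether another equally uninformed rule improves the constants in Theorem 3.5. We have not determined whether the logarithmic loss for correlated valuations is necessary. Our near-optimality theorem also does not cover competitors that post a different price for each category.

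## References

[1] A.-A. Stoica, C. Mendler-Dünner and M. Hardt. Stochastic wage suppression on gig platforms and how to organize against it. arXiv:2604.15962, 2026.

[2] Y. Gao and A. Parameswaran. Finish them!: Pricing algorithms for human computation. arXiv:1408.6292, 2014.

[3] A. Badanidiyuru, R. Kleinberg and Y. Singer. Learning on a budget: Posted price mechanisms for online procurement. *EC*, 2012.

[4] D. Sigg, M. Hardt and C. Mendler-Dünner. Decline Now: A combinatorial model for algorithmic collective action. *CHI*, 2025.

[5] H. Ma, W. Ma and M. Romero. Sequential offering in on-demand platforms: On the optimality of greedy ranking. arXiv:2609.08001, 2026.

[6] A. Karlin, M. Manasse, L. Rudolph and D. Sleator. Competitive snoopy caching. *Algorithmica*, 1988.

[7] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos and R. Zhang. Pandora's box with correlations: Learning and approximation. *FOCS*, 2020.

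[8] J. Correa, E. Gergatsouli and B. Ziliotto. The role of commitment in optimal stopping. arXiv:2509.24132, 2025.

[9] D. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms*, 2001.

[10] A. Frieze and W. Pegden. Online purchasing under uncertainty. arXiv:1605.06072, 2016.

[11] V. Livanos and R. Mehta. Prophet inequalities for cost minimization. arXiv:2209.07988, 2022.

[12] Y. Azar and I. Biran. Competition complexity of min-prophet inequalities. arXiv:2611.39782, 2026.

## A Appendix

### A.1 Scope of the wait time guarantee

*Proof of Remark 3.7.*

**(1)** Take $M=1$ and an integer $n\ge1$. Let the valuation be $n\lambda$ with probability $q$, and $1$ otherwise. Posting $n\lambda$ gives $C=n\lambda$ and $T=1/q$. As $\lambda\to0$, the clock's expected wait tends to
$$n-1+1/q=C/\lambda+T-1.$$
Either $n$ or $1/q$ can be made arbitrarily large while the other stays fixed.

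**(2)** Give $M-1$ categories valuation $0$. In a reference market, give the last category valuation $1$. For some $N$, the strategy finishes this market within $N$ arrivals with probability at least $1/2$, and it then pays at least $1$.

Now let the last valuation be $x\in(0,1)$ or $1$, each with probability $1/2$. With probability $2^{-N}$, the first $N$ workers are the same as in the reference market. So the strategy pays at least $2^{-N-1}$ in expectation, for every $x$. However, posting $0$ for the first $M-1$ hires and then posting $x$ shows that $\mathrm{OPT}(M+1)\le x$. Let $x\to0$.

**(3)** Fix a nonempty set $A$, and define
$$q_A(p)=\mathbb P(\exists i\in A:v_i\le p),\qquad f(A)=\inf_p\{p+\lambda/q_A(p)\}.$$
Under the competing strategy, an arrival at price $p$ completes a task of $A$ with some probability $\sigma\le q_A(p)$. Hence $\lambda+\sigma p\ge\sigma f(A)$. Summing over arrivals gives $C+\lambda T\ge|A|f(A)$.

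Now consider a clock iteration with active set $A$. At most $p/\lambda$ offers lie below $p$, and each later offer succeeds with probability at least $q_A(p)$. Therefore
$$\mathbb E[\tau]\le f(A)/\lambda\le(T+C/\lambda)/|A|.$$
Sum over $|A|=M,\dots,1$ and use (1). ∎

### A.2 Total payments

*Proof of Theorem 3.10.*

**Two estimates.** Since $\ln(eM/j)\ge1$,
$$\ell_1\le\ell_j(1+\ln j)^2\le\tfrac32j\ell_j.$$
Thus $s_j\le1/4$. Also $\gamma\le1/6$.

Next, for $k\ge1$ consider the integers $j\in(Me^{-k},Me^{1-k}]$. They satisfy $\ell_j\ge k^2$, and their reciprocals sum to at most $2$. Hence
$$\sum_js_j=\gamma R\sum_j\frac1{j\ell_j}\le4\gamma R.$$

**Deadline.** A rejection is possible only when $y<1$, so $y\le e^\gamma$ at all times. After $r$ rejections, we therefore have $-\ell_1+\gamma r-2\sum_js_j\le\gamma$. It follows that $r\le1+6R+8R\le15R$.

**Payment.** Index iterations by the number $j$ of active tasks. Put
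$$u_j=\ell_j/R\le1,\qquad x_j=\max\{Q_{\max}(u_j),e^{-\ell_1}\}.$$
Then $x_{j+1}\le x_j\le1$.

Let $G_j$ count the rejections in iteration $j$ that occur while $y\ge x_j$. An offer made while $y\ge x_j$ is rejected with probability at most $(1-u_j)^j\le e^{-ju_j}$. So, conditionally on the earlier iterations, $\mathbb P(G_j>t)\le e^{-ju_jt}$ for all $t\ge0$.

By successive quantile couplings, there are independent standard exponential variables $E_j$ with $G_j\le E_j/(ju_j)$. Equivalently, $\gamma G_j\le s_jE_j$. Put $\xi_j=e^{s_j(E_j-2)}$.

Let $y_j$ be the value of $y$ at the start of iteration $j$, and let $y_0$ be its final value. When $y$ crosses $x_j$ from below, it lands below $e^\gamma x_j$. Therefore
$$y_{j-1}\le\max\{y_j,e^\gamma x_j\}\,\xi_j.$$
Starting from $y_M\le x_M$, downward induction gives
$$y_{j-1}\le e^\gamma x_jZ_j,\qquad Z_j=\max_{j\le k\le M}\ \prod_{l=j}^k\xi_l.$$

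Since $s_l\le1/4$, we have $\mathbb E[\xi_l^2]=e^{-4s_l}/(1-2s_l)\le1$. The squared products thus form a nonnegative supermartingale in $k$. Its maximal inequality gives $\mathbb P(Z_j\ge t)\le t^{-2}$, so $\mathbb E[Z_j]\le2$.

The payment in iteration $j$ is at most $e^{2s_j}y_{j-1}$. Its expectation is at most $2e^{2/3}x_j\le4x_j$. Summing over $j$ completes the proof. ∎

*Proof of Theorem 3.12.*

**The limiting problem.** For $z>0$, put $\omega=4\sinh^2(z/2)$. For $s\in(0,1]$, the convex function
$$y\mapsto\frac ys+\frac{\omega}{1-e^{-y}}\qquad(y>0)$$
is minimized at the solution $y(s)$ of $4\sinh^2(y/2)=\omega s$. Call the minimum $\varphi(s)$. The function $y(s)$ is increasing, $y(s)/s$ is decreasing, and $y(s)\le\sqrt{\omega s}$.

Using $ds/s=\coth(y/2)\,dy$ and $ds=2\sinh(y)\,dy/\omega$, we obtain
$$K(z):=\int_0^1\frac{y(s)}s\,ds=\int_0^zy\coth(y/2)\,dy,$$
$$\eta(z):=\int_0^1\frac{ds}{e^{y(s)}-1}=\frac{z+1-e^{-z}}\omega.$$
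Each $y(s)$ increases strictly with $z$, so $\eta(z)$ decreases strictly and continuously from $\infty$ to $0$. Choose $z$ with $\eta(z)=\eta$. Then
$$\int_0^1\varphi(s)\,ds=K(z)+\omega(1+\eta).$$

**Lower bound.** Put
$$\lambda=\frac{\omega}{bM},\qquad q_j(p)=1-(1-D(p))^j,\qquad f_j=\inf_p\{p+\lambda/q_j(p)\}.$$
With $j$ tasks active, every price satisfies $\lambda+q_j(p)p\ge q_j(p)f_j$. Summing over arrivals shows that every strategy obeys
$$\mathbb E[\mathrm{COST}]+\lambda\,\mathbb E[\mathrm{WAIT}]\ge\sum_jf_j.$$

Fix $s\in(0,1]$, let $j=\lceil sM\rceil$, and write $p=y/(bj)$. Then
$$bM\Bigl(p+\frac\lambda{q_j(p)}\Bigr)=\frac{yM}j+\frac\omega{q_j(p)}.$$
Take near-minimizers $y_M$, and pass to a subsequence along which they converge in $[0,\infty]$. If the limit is infinite, the first term diverges. If the limit is a finite $y$, then $q_j(p)\to1-e^{-y}$. In all cases $\liminf_M bMf_{\lceil sM\rceil}\ge\varphi(s)$.

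Fatou's lemma now gives $\liminf_M b\sum_jf_j\ge K(z)+\omega(1+\eta)$. Since $b\lambda(1+\eta)M=\omega(1+\eta)$, we conclude that
$$\liminf_M\mathrm{OPT}((1+\eta)M)\ge K(z)/b.$$

**Upper bound.** Take $z'>z$, and let $y(\cdot)$ now be the function associated with $z'$. Post $p_j=y(j/M)/(bj)$ when $j$ tasks remain. These prices are $O(M^{-1/2})$ uniformly in $j$. Since $y(s)/s$ decreases, they sum to at most $K(z')/b$.

For some $\delta_M\downarrow0$ and all $j$, the tail assumption and concavity give
$$q_j(p_j)\ge1-e^{-(1-\delta_M)y(j/M)}\ge(1-\delta_M)\bigl(1-e^{-y(j/M)}\bigr).$$
Since $1/(1-e^{-y(s)})$ decreases in $s$, the expected wait is at most $M(1+\eta(z'))/(1-\delta_M)$. This is below $(1+\eta)M$ for large $M$. Let $z'\downarrow z$. ∎

### A.3 Targeted collective action

*Proof of Theorem 5.1.* Write $\Gamma=1+n\min\{h,1/(\beta M)\}$ and $T=(1+\eta)M$.

**Lower bound.** Every CDF after the campaign is at most $c'x$. Lemma 3.8(b) gives
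$$\mathrm{OPT}(T)\ge\frac{M}{2c'T}=\Omega(1).$$
Next put $x_*=\min\{h,1/(2\beta T)\}/c'$. In a selected category, $x<x_*$ implies $D_i(x)\le h$, and hence $D_i^*(x)=\beta D_i(x)\le1/(2T)$. The same lemma gives $\mathrm{OPT}(T)\ge nx_*/2$. Together, these two bounds give $\Omega(\Gamma)$.

**Upper bound.** We may assume $\eta\le1$. Put $B=144/(c\eta^2)$ and $\lambda=B\Gamma/M$. If $\lambda>1$, posting $1$ throughout has wait $M$ and payment $M<B\Gamma$. So suppose $\lambda\le1$.

Selected categories satisfy both $D_i^*(x)\ge c(x-h/c)$ and $D_i^*(x)\ge\beta cx$. Apply Lemma 3.8(a) to the selected and unselected groups in the new market. This gives
$$V([M])\le8\sqrt{\lambda M/c}+\min\Bigl\{\frac{nh}c,\ 4\sqrt{\frac{\lambda n}{\beta c}}\Bigr\},$$
where the second entry of the minimum is omitted if $\beta=0$.

Divide by $\lambda$. The first term becomes at most $8M/\sqrt{cB}$. If $h\le1/(\beta M)$, then $nh\le\Gamma$, and the minimum contributes at most $M/(cB)$. Otherwise $n/(\beta M)\le\Gamma$, and it contributes at most $4M/\sqrt{cB}$. Since $cB\ge1$, in both cases
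$$V([M])/\lambda\le12M/\sqrt{cB}=\eta M.$$
By (8), the reset clock has expected wait at most $T$. By (1), its expected payment is at most $\lambda T\le2B\Gamma$. ∎
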